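\documentclass[12pt]{iopart}
\usepackage{amssymb}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Hil}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corol}[theorem]{Corollary}

\begin{document}

\title[A short proof of the few-body Chernoff-Hoeffding inequality]
{Counting excitations above a product state and a short proof of the
Chernoff-Hoeffding inequality for few-body operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an observable on $N$ spins which is a sum of terms acting on at
most $k$ spins each, and suppose that the norms of the terms touching any one
spin add up to at most $g$. We give a short proof that, in every product state,
a measurement of $A$ deviates from its mean by $x$ or more with probability at
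most $2\exp[-x^2/(8kg^2N)]$. The terms need not commute, the state may be mixed,
and no lattice is assumed. This is Kuwahara's generalization of the
Chernoff-Hoeffding inequality without its logarithmic loss. Gaussian bounds in
this setting are already known from cluster expansions and graph counting.
The present proof uses neither. It combines two facts: $A$ creates at most $k$
excitations above the purified product state, and the centered observable has
norm at most $2g\sqrt{Nm}$ when compressed to the states with at most $m$
excitations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The spins in a product state $\rho=\rho_1\otimes\cdots\otimes\rho_N$ are
independent. A sum of bounded single-spin observables is therefore distributed
as a sum of independent random variables, and the Chernoff-Hoeffding
inequality~\cite{Chernoff,Hoeffding} gives it Gaussian tails of width
$\mathcal{O}(\sqrt N)$. This reasoning breaks down for an interacting
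Hamiltonian. Its terms overlap and do not commute, so in general they have no
joint distribution at all.

Kuwahara~\cite{Kuwahara} showed that concentration nevertheless holds for every
observable $A$ which is $k$-local and $g$-extensive
(Definition~\ref{def:fewbody} below). For a product state in which $A$ has mean
zero, Theorem~7 and Corollary~8 of Ref.~\cite{Kuwahara} give the tail estimate
\begin{equation}
\tr\left(\rho\,\Pi^A_{\ge x}\right)\le
c_1\exp\left(-c_0\frac{x^2}{N\log(x/\sqrt N)}\right).
\label{eq:Kuwahara}
\end{equation}
Here $\Pi^A_{\ge x}$ is a spectral projector, and $c_0,c_1$ depend only on $k$
and $g$. (The zero of the logarithm has to be avoided; see
Section~\ref{sec:generic}.) The proof approximates $A$ by an average of sums of
non-overlapping terms, compares moment generating functions through nested
commutators, iterates this comparison dyadically, and recovers the moments of
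$A$ from an inclusion-exclusion identity.

Several other methods are available. Anshu~\cite{Anshu} obtained Gaussian tails
by counting the non-vanishing products in a power of $A$, provided that each
term overlaps a bounded number of others. Cluster expansions give Gaussian
tails for high-temperature Gibbs states with long-range
interactions~\cite{KS}, and they also apply to product states~\cite{WA,SSA}.
For the maximally mixed state there are short proofs based on Weyl's
inequalities~\cite{Abrahamsen} and on the quantum Lipschitz
constant~\cite{DMTL}. The extension of the latter bound to other full-rank
states~\cite{DR} involves the observable conjugated by $\rho^{1/2}$, which is
not controlled by $k$ and $g$ alone. Polynomial approximation gives Gaussian
tails for the Hamming weight at the output of a shallow circuit~\cite{AM}.

The closest work, and the simplest earlier proof we know that covers all product
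states and all $k$-local, $g$-extensive observables, is that of De Palma and
Pastorello~\cite[Section~3.2]{DP}. They expand the moments into products of
local terms, encode the overlaps in graphs without isolated vertices, reduce
these graphs to unions of stars, and sum over the unions with their symmetry
factors. Their bound is already free of the logarithm in~(\ref{eq:Kuwahara}).

The contribution of this paper is a simpler proof, in which no power of $A$ is
expanded. We purify $\rho$ to a product vector $\ket\Omega$, regard it as a
vacuum, and put $B=A-\av A$. The vector $B^p\ket\Omega$ has at most $kp$ excited
sites. By the Cauchy-Schwarz inequality, the compression of $B$ to such vectors
has norm at most $2g\sqrt{Nkp}$. Hence
\begin{equation}
\av{B^{2p}}\le 4kg^2Np\,\av{B^{2p-2}},
\label{eq:idea}
\end{equation}
and the tail bound $2\exp[-x^2/(8kg^2N)]$ follows by summing a geometric series.

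The ingredients have familiar precedents. The argument is modeled on the
number-operator estimate which shows that the Fock vacuum is an analytic vector
for a free field~\cite[Section~X.7]{RS}; estimates of that kind are also used for
moments of one-body observables in Bose gases (see, e.g., Ref.~\cite{CZW}).
That a few-body operator changes an additive quantity by a bounded amount is
central to Refs.~\cite{AKL,KAAV,AM}, and Kuwahara inserts growing spectral
cutoffs into a power of $A$ to prove a different result
\cite[Theorem~5]{Kuwahara}. Our Lemma~\ref{lem:key} is an elementary analogue
of Marton's transportation inequality~\cite{Marton,DMTL}, with the excitation
number in place of the relative entropy. We have not found these ideas combined
into a proof of~(\ref{eq:Kuwahara}). None of the cited results is needed in the
proofs below.

Section~\ref{sec:setup} fixes the notation. We state the moment bound in
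Section~\ref{sec:moments} and the Chernoff inequality in
Section~\ref{sec:Chernoff}. The proofs are in Section~\ref{sec:proof}, where the
first three subsections make up the proof of the main theorem.
Section~\ref{sec:summary} discusses the dependence on $k$ and the scope of the
method.

\section{Notation and setup}
\label{sec:setup}

The system consists of spins $i=1,\ldots,N$ of arbitrary finite dimensions.
We fix a product state $\rho=\rho_1\otimes\cdots\otimes\rho_N$ and write
$\av O=\tr(\rho O)$. For Hermitian $O$, the spectral projectors for
$[x,\infty)$ and $(-\infty,x]$ are $\Pi^O_{\ge x}$ and $\Pi^O_{\le x}$.
The norm $\|O\|$ is the operator norm.

\begin{definition}[$k$-local and $g$-extensive~\cite{Kuwahara}]
\label{def:fewbody}
Let $k\ge1$ be an integer and $g>0$. A Hermitian operator $A$ is $k$-local and
$g$-extensive if
\begin{equation}
A=\sum_{X:\,1\le|X|\le k}a_X,\qquad
\sum_{X:\,X\ni i}\|a_X\|\le g\quad\mbox{for every spin }i,
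\label{eq:fewbody}
\end{equation}
where $a_X$ acts only on the spins in the set $X$.
\end{definition}

Replacing each $a_X$ by $(a_X+a_X^\dagger)/2$, we may take all terms Hermitian.
An additive constant in $A$ would play no role, because all results concern
\begin{equation}
B:=A-\av A .
\end{equation}
We let $W$ be any positive number such that
\begin{equation}
\sum_X\|a_X\|\le W .
\label{eq:W}
\end{equation}
Summing the condition in~(\ref{eq:fewbody}) over $i$ shows that one can always
take $W=gN$. If all the sets $X$ have exactly $k$ elements, one can take
$W=gN/k$.

\subsection{Preliminaries}

We may assume that the state is pure. Indeed, if
$\rho_i=\sum_s q_s\ket s\bra s$, attach an auxiliary copy to spin $i$, treat the
pair as one site, and put $\ket{0_i}=\sum_s\sqrt{q_s}\,\ket s\otimes\ket s$.
Let each $a_X$ act as the identity on the auxiliary spins. This preserves $k$,
$g$ and $W$, and the distribution of $A$ in
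\begin{equation}
\ket\Omega=\ket{0_1}\otimes\cdots\otimes\ket{0_N}
\end{equation}
equals its distribution in $\rho$. We work in this enlarged space from now on.

The commuting projectors $n_i=1-\ket{0_i}\bra{0_i}$ define the excitation number
$\hat n=\sum_i n_i$. Let $\Hil_m$ be the range of
$\Pi_m:=\Pi^{\hat n}_{\le m}$. If each $\ket{0_i}$ is completed to an
orthonormal basis of its site, then $\Hil_m$ is spanned by the product basis
vectors that differ from $\ket\Omega$ on at most $m$ sites. A term $a_X$ leaves
the sites outside $X$ unchanged, so
\begin{equation}
B\,\Hil_m\subseteq\Hil_{m+k}.
\label{eq:ladder}
\end{equation}

\section{Upper bound on the moments}
\label{sec:moments}

The first statement says that a vector with few excitations, however entangled
it is, gives $A$ nearly the same expectation as the vacuum does.

\begin{lemma}
\label{lem:key}
In the setting of Section~\ref{sec:setup}, every unit vector $\ket\psi$ satisfies
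\begin{equation}
|\bra\psi B\ket\psi|\le2\sqrt{gW\bra\psi\hat n\ket\psi}.
\label{eq:key}
\end{equation}
In particular, $\|\Pi_mB\Pi_m\|\le2\sqrt{gWm}$ for every $m\ge0$.
\end{lemma}

Together with~(\ref{eq:ladder}), this controls all the even moments.

\begin{theorem}
\label{thm:moments}
Let $\rho$ be a product state, let $A$ be $k$-local and $g$-extensive, and let
$W$ satisfy~(\ref{eq:W}). Then, for every integer $p\ge0$,
\begin{equation}
\av{(A-\av A)^{2p}}\le p!\,(4kgW)^p .
\label{eq:moments}
\end{equation}
\end{theorem}

\section{The Chernoff inequality}
\label{sec:Chernoff}

\subsection{Generic few-body operators}
\label{sec:generic}

The main theorem is the following.

\begin{theorem}[Chernoff inequality for few-body operators]
\label{thm:main}
Let $\rho$ be a product state, let $A$ be $k$-local and $g$-extensive, and let
$W$ satisfy~(\ref{eq:W}). Then, for every $x>0$,
\begin{equation}
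\tr\left(\rho\,\Pi^A_{\ge\av A+x}\right)+\tr\left(\rho\,\Pi^A_{\le\av A-x}\right)
\le2\exp\left(-\frac{x^2}{8kgW}\right).
\label{eq:main}
\end{equation}
In particular, the left-hand side is at most $2\exp[-x^2/(8kg^2N)]$.
\end{theorem}

Let us compare this with~(\ref{eq:Kuwahara}). For $x\ge e\sqrt N$ the logarithm
is at least one, so Theorem~\ref{thm:main} gives~(\ref{eq:Kuwahara}) for both
tails, with $c_1=2$ and $c_0=1/(8kg^2)$. More generally, for any $\delta>0$ it
covers $x\ge e^\delta\sqrt N$ with $c_0=\delta/(8kg^2)$. For $0<x<\sqrt N$ the
right-hand side of~(\ref{eq:Kuwahara}) exceeds one. Ref.~\cite{Kuwahara} states
the estimate for all $x>0$, but it cannot hold literally as $x$ decreases to
$\sqrt N$. Its right-hand side then tends to zero, whereas
$A=\sum_i\sigma_i^z$ takes the value $N>\sqrt N$ with probability $2^{-N}$ in
the maximally mixed state of $N\ge2$ qubits. The bound~(\ref{eq:main}) holds in
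that window as well.

This gives Corollary~8 of Ref.~\cite{Kuwahara}. Theorem~7 there concerns
averages $\bar n^{-1}\sum_{j=1}^{\bar n}A_j$ of certain $k$-local,
$g$-extensive operators, with $\bar n$ arbitrarily large. Such an average
satisfies~(\ref{eq:fewbody}) by the triangle inequality, and so does a limit of
averages, since the class~(\ref{eq:fewbody}) is compact. Theorem~\ref{thm:main}
therefore covers this case with the same constants.

The moments also bound the moment generating function.

\begin{corol}
\label{cor:mgf}
Under the assumptions of Theorem~\ref{thm:main}, for all real $\tau$ and all
$x>0$,
\begin{equation}
\log\av{e^{\tau B}}\le4kgW\tau^2,\qquad
\tr\left(\rho\,\Pi^B_{\ge x}\right)\le\exp\left(-\frac{x^2}{16kgW}\right).
\label{eq:mgf}
\end{equation}
\end{corol}

With $W=gN$, the first inequality has the form of the lattice estimate in
Ref.~\cite[Lemma~4]{Kuwahara}. Here $\tau$ is unrestricted, and the constant does
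not depend on a lattice dimension.

\subsection{Short-range entangled states}

The usual light-cone argument carries the bound over to the states that
motivated Ref.~\cite{Kuwahara}.

\begin{corol}
\label{cor:circuit}
Let $\rho$, $A$ and $W$ be as in Theorem~\ref{thm:main}. Let $U$ be a circuit of
$t$ layers, each consisting of unitary gates on disjoint sets of at most $r$
spins. In the state $U\rho U^\dagger$, the probability that $A$ deviates from its
mean by at least $x>0$ is at most $2\exp[-x^2/(8r^{2t}kgW)]$.
\end{corol}

\section{Proof of results}
\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $X$, and let $P_X=\prod_{i\in X}(1-n_i)$ be the projector onto the vectors
with no excitation in $X$. Write $P_X\ket\psi=c\ket\phi$, where $c\ge0$ and
$\ket\phi$ is a unit vector in the range of $P_X$ (any such vector if $c=0$).
Then $\av{\phi|\psi}=c$. Since $\ket\phi$ has the factor $\ket{0_i}$ on every
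site of $X$, we also have $\bra\phi a_X\ket\phi=\av{a_X}$. As $a_X$ is Hermitian,
\begin{eqnarray}
|\bra\psi a_X\ket\psi-\av{a_X}|
&=\left|{\rm Re}\,\bra{\psi-\phi}a_X\ket{\psi+\phi}\right|\nonumber\\
&\le\|a_X\|\sqrt{2-2c}\,\sqrt{2+2c}=2\|a_X\|\sqrt{1-c^2}.
\end{eqnarray}
Put $\nu_i=\bra\psi n_i\ket\psi$. The union bound
$1-P_X\le\sum_{i\in X}n_i$ for commuting projectors gives
$1-c^2\le\sum_{i\in X}\nu_i$. We now sum over $X$ and apply the Cauchy-Schwarz
inequality:
\begin{eqnarray}
|\bra\psi B\ket\psi|
&\le2\sum_X\|a_X\|\Bigl(\sum_{i\in X}\nu_i\Bigr)^{1/2}\nonumber\\
&\le2\Bigl(\sum_X\|a_X\|\Bigr)^{1/2}
\Bigl(\sum_i\nu_i\sum_{X\ni i}\|a_X\|\Bigr)^{1/2}
\le2\Bigl(gW\sum_i\nu_i\Bigr)^{1/2}.
\end{eqnarray}
This is~(\ref{eq:key}). The operator $\Pi_mB\Pi_m$ is Hermitian, so its norm is
the maximum of $|\bra\psi B\ket\psi|$ over unit vectors in $\Hil_m$. These
vectors satisfy $\bra\psi\hat n\ket\psi\le m$, which proves the second claim.
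$\square$

\subsection{Proof of Theorem~\ref{thm:moments}}

Let $p\ge1$. Since $\ket\Omega\in\Hil_0$, the inclusion~(\ref{eq:ladder}) places
both $B^{p-1}\ket\Omega$ and $B^p\ket\Omega$ in $\Hil_{kp}$. By
Lemma~\ref{lem:key},
\begin{equation}
\|B^p\ket\Omega\|^2=\|(\Pi_{kp}B\Pi_{kp})B^{p-1}\ket\Omega\|^2
\le4kgWp\,\|B^{p-1}\ket\Omega\|^2 .
\end{equation}
Because $\av{B^{2p}}=\|B^p\ket\Omega\|^2$, induction on $p$
gives~(\ref{eq:moments}). $\square$

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:moments},
\begin{equation}
\left\langle\exp\left(\frac{B^2}{8kgW}\right)\right\rangle
=\sum_{p=0}^\infty\frac{\av{B^{2p}}}{p!\,(8kgW)^p}
\le\sum_{p=0}^\infty2^{-p}=2 .
\end{equation}
Markov's inequality for the spectral distribution of $B$ now
gives~(\ref{eq:main}). $\square$

\subsection{Proof of Corollary~\ref{cor:mgf}}

Put $v=4kgW$. For real $y$, the inequality $e^{-y}\ge1-y$ gives
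$e^y\le y+2\cosh y-1$. Using $\av B=0$, Theorem~\ref{thm:moments}, and
$(2p)!\ge2(p!)^2$ for $p\ge1$, we find
\begin{equation}
\av{e^{\tau B}}\le1+2\sum_{p=1}^\infty\frac{p!}{(2p)!}(v\tau^2)^p
\le e^{v\tau^2}.
\end{equation}
The tail bound is Markov's inequality with $\tau=x/(2v)$. $\square$

\subsection{Proof of Corollary~\ref{cor:circuit}}

Let $L_j$ be the set of input spins in the backward light cone of output spin
$j$. Each layer enlarges a backward or forward light cone by a factor of at most
$r$. Hence $|L_j|\le r^t$, and each input spin lies in at most $r^t$ of the sets
$L_j$. The term $U^\dagger a_XU$ has norm $\|a_X\|$ and acts on
$L_X=\bigcup_{j\in X}L_j$, which contains at most $r^tk$ spins. For each spin $i$,
\begin{equation}
\sum_{X:\,i\in L_X}\|a_X\|\le\sum_{j:\,i\in L_j}\ \sum_{X\ni j}\|a_X\|\le r^tg .
\end{equation}
Thus $U^\dagger AU$ is $(r^tk)$-local and $(r^tg)$-extensive, with the same $W$.
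Its distribution in $\rho$ is that of $A$ in $U\rho U^\dagger$, and
Theorem~\ref{thm:main} applies. $\square$

\section{Summary and future work}
\label{sec:summary}

We have derived Gaussian concentration of $k$-local, $g$-extensive observables
in product states from the single recursion~(\ref{eq:idea}). Each assumption on
the observable enters once: $k$-locality in~(\ref{eq:ladder}), and
$g$-extensiveness in Lemma~\ref{lem:key}. The comparison of moment generating
functions in arbitrary states, on which the original proof was
built~\cite[Section~3]{Kuwahara}, is bypassed here and is not reproved.

We have not optimized the constants. When terms of different sizes are mixed,
Theorem~3.2 of Ref.~\cite{DP} can have a better dependence on $k$. Still, the
factor $k$ in $2\exp[-x^2/(8kg^2N)]$ is necessary up to a logarithm. To see this,
divide $N$ qubits in the state $\ket0^{\otimes N}$ into blocks $X$ of size
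$k\ge2$, and take
\begin{equation}
A=\sum_{i=1}^N\ket1\bra1_i+\sum_{{\rm blocks}\ X}\ \prod_{i\in X}\sigma_i^x ,
\end{equation}
so that $g=2$ and $\av A=0$. The operator on one block has the eigenvector
$\ket{0\cdots0}+\mu\ket{1\cdots1}$ with eigenvalue
$\mu=(k+\sqrt{k^2+4})/2$, where $k<\mu<k+1$. This eigenvalue is observed with
probability at least $1/(1+\mu^2)\ge(k+2)^{-2}$, independently in each block.
Therefore $\av{\Pi^A_{\ge N}}\ge(k+2)^{-2N/k}$. A bound
$C\exp[-x^2/(\kappa g^2N)]$ for all $x$, with $C$ and $\kappa$ independent of
$N$, thus requires $\kappa\ge k/[8\log(k+2)]$.

The moment recursion uses the product structure only through a non-negative
operator $\hat n$ which annihilates the state and satisfies~(\ref{eq:ladder})
and~(\ref{eq:key}). It would be useful to know which gapped ground states admit
such an operator, exactly or approximately. This might offer a route to the
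question of Gaussian concentration in gapped ground states raised in
Ref.~\cite{Kuwahara}, which we do not address here.

\end{document}
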